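# Deciding When Universal Abstraction Suffices for Accelerated Simple Array Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerating an array loop puts universal quantifiers into the formulae of a backward search. Alberti, Ghilardi and Sharygina remove them by monotonic abstraction, which may create spurious error traces. We ask when such a trace is due to a poor choice of abstraction, and when every existential over-approximation would create it.

We show that this is decidable, over Presburger arithmetic with integer arrays, for traces made of accelerated *simple* loops (one counter, moving by one, scans all arrays at the same index) and of assignments that write finitely many cells. Suitable over-approximations are computed when they exist, with no bound on the number of quantified variables given in advance. Hence it is decidable whether a flat program built from these transitions has a universally quantified safety proof, where loop invariants may mention the values held on loop entry. We also show that monotonic abstraction can miss an existing invariant, that the least number of cells an interpolant must inspect is not computable, and that decidability fails for arbitrary local loops.

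## 1 Introduction

In first order logic, universal sentences are governed by substructures. A sentence $A$ has a universal consequence contradicting $B$ exactly when no model of $A$ has a substructure satisfying $B$. This form of the Łoś–Tarski theorem rests on compactness. It fails when arrays are interpreted over the standard natural numbers, where a state has no proper substructure at all.

The loss matters in model checking. Alberti, Ghilardi and Sharygina [1] express the transitive closure, or *acceleration*, of certain array loops by $\exists^*\forall^*$-formulae. Their backward search replaces each resulting preimage by an existential over-approximation, obtained by instantiating the universal quantifiers over a finite set $\mathcal S$ of terms. Spurious traces are discarded, and larger sets $\mathcal S$ are suggested as an improvement. We ask whether one can tell if *any* existential over-approximation would avoid a given trace. By complementation, this asks whether the trace has universal interpolants.

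```
assume m < N;                       assume m < N;
                                    for (c = 0; c < m; c++) a[c] = 0;
a[m] = 1;                           a[m] = 1;
                                    for (c = m+1; c < N; c++) a[c] = 2;
m = N; c = 0;                       m = N; c = 0;
while (c < N && a[c] != 1) c++;     while (c < N && a[c] != 1) c++;
assert c < N;                       assert c < N;

            (a)                                   (b)
```
*Figure 1: Two safe programs that hide a mark, forget its position, and search for it.*

Both answers occur in Figure 1. Program (a) has no universal proof. Program (b) has one, although monotonic abstraction fails on it for every $\mathcal S$.

We make three contributions. First, we give a substitute for substructures. Say that $n$ states *elect* a state if, at each index, at most $s+1$ of them disagree with it, where $s$ is the number of arrays. A trace of accelerated simple loops and finite writes has no universal interpolants exactly when, for every $n$, it can be executed with such elections between its steps (Theorem 5.1).

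Second, we show that this infinite family of conditions is decidable. This yields a procedure that either computes universal interpolants or establishes that there are none (Theorem 4.1). It extends to flat programs whose loop invariants may mention entry values (Theorem 4.2).

Third, we delimit the result. In particular, existence of interpolants is decidable even though correctness of a *given* candidate is not (Section 7).

*Related Work.* Safety of flat programs with simple loops was shown decidable in [2], and we borrow from there the elimination of arrays cell by cell. Frohn and Giesl [9] recently enlarged the class of array loops that can be accelerated. Neither work decides whether a safe program has a universal proof.

The closest results are those of Karbyshev et al. [14] and Padon et al. [18]. The former certify the absence of universal invariants by traces that may pass to substructures. The latter decide the existence of universal invariants for a class of linked-list programs. Both rely on finite structures and a decidable logic, whereas the universal fragment used here is undecidable [12]. McMillan's complete generation of universal interpolants [16] is relative to first order axioms. Cell morphing [17] tracks a number of cells fixed beforehand, and it is the abstraction $\mathrm{cl}_k$ below. Interpolant existence has been studied as a decision problem for other logics, for instance in [13].

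Our main combinatorial lemma adapts Matoušek's $(p,q)$-theorem [15]. Questions about long homogeneous sequences have been decided for real numbers [6] and for infinite cliques in linear arithmetic [4]. We need tuples of integers indexed by trees. The height-one case of our Lemma A.2 is closely related, by linear programming duality, to linear equations with ordered data [11].

Sections 2 and 3 fix the setting. Section 4 states the main results and applies them to backward search. Section 5 introduces elections, and Section 6 gives the decision procedure. Section 7 contains the negative results.

## 2 Preliminaries

As in [1], formulae are interpreted over the standard natural numbers, with free unary function symbols $\mathbf a=a_1,\dots,a_s$ and free constants $\mathbf c$. A *state* is a pair $(\mathbf c,\mathbf a)$, and $\mathbf a(j)\in\mathbb N^s$ is the content of *cell* $j$. We identify a sentence with the set of states satisfying it.

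A formula or term is *arithmetical* if it contains no array symbol. Terms are built from array symbols and Presburger-definable functions. By quantifier elimination, any Presburger formula may serve as an atom. A *$\Sigma^0_1$-sentence* has the form $\exists\underline i\,\phi$ with $\phi$ quantifier-free, and a *universal* sentence has the form $\forall\underline i\,\phi$. A universal sentence has *width* $k$ if it is of the form
$$\forall j_1\dots j_k\ \psi(\mathbf c,j_1,\mathbf a(j_1),\dots,j_k,\mathbf a(j_k))$$
with $\psi$ arithmetical.

For a set $X$ of states and $k\ge1$, let $\mathrm{cl}_k(X)$ consist of the states $(\mathbf c,\mathbf a)$ such that, for any $k$ cells, some $(\mathbf c,\mathbf b)\in X$ agrees with $\mathbf a$ on those cells.

**Lemma 2.1.** *For every universal sentence $I$ there is $k$ with $\mathrm{cl}_k(I)=I$. If $I$ has width $k$, this $k$ works.*

*Proof.* A state violating $I$ falsifies an instance of its matrix. Evaluating that instance reads at most $k$ cells, where $k$ depends only on $I$. Every state with the same $\mathbf c$ that agrees on these cells also violates $I$. ∎

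We use the $\varepsilon$-net theorem [10]: there is a computable $k(D,\varepsilon)$ such that, for every set system of VC-dimension at most $D$ on a finite probability space, some set of at most $k(D,\varepsilon)$ points meets all members of measure greater than $\varepsilon$.

## 3 Programs and cellwise transitions

A program has finitely many locations, including an initial location $l_I$ and an error location $l_E$, and finitely many transitions between locations. Every state is initial at $l_I$. We omit the program counter from formulae, and write $\tau_1\circ\tau_2$ for $\tau_1$ followed by $\tau_2$.

A *finite-write assignment* is a transition
$$\exists\underline k\,\big(\phi\wedge\mathbf c'=H\wedge\mathbf a'=G\big).$$
Here $\phi$ is quantifier-free, $H$ is a tuple of terms, and $G$ is obtained from $\mathbf a$ by finitely many write operations $wr$. The terms are arbitrary and may contain nested reads.

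A *simple loop* has a counter $c$, idle variables $\mathbf d$, and the form
$$\phi(c,\mathbf d,\mathbf a(c),\mathbf a(\mathbf d))\ \wedge\ c'=c\pm1\ \wedge\ \mathbf d'=\mathbf d\ \wedge\ \mathbf a'=wr\big(\mathbf a,c,\mathbf t(c,\mathbf d,\mathbf a(c),\mathbf a(\mathbf d))\big).$$
Here $\phi$ and $\mathbf t$ are arithmetical in the displayed arguments, and $\phi$ implies $c\ne d_i$ for every $i$. This covers the simple and simple+ assignments of [1]. We treat increments, decrements being symmetric. By [1], the reflexive transitive closure $\tau^*$ is
$$\mathbf d'=\mathbf d\wedge c\le c'\wedge\forall j\left(\begin{array}{l}\texttt{if }c\le j<c'\\ \texttt{then }\phi(j,\mathbf d,\mathbf a(j),\mathbf a(\mathbf d))\wedge\mathbf a'(j)=\mathbf t(j,\mathbf d,\mathbf a(j),\mathbf a(\mathbf d))\\ \texttt{else }\mathbf a'(j)=\mathbf a(j)\end{array}\right).\tag{1}$$
The acceleration $\tau^+$ is the same formula with $c<c'$.

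**Definition 3.1.** A program is *simple flat* if its only cycles are simple loops, at most one per location, and all its other transitions are finite-write assignments.

The programs of Figure 1 are simple flat once the redundant conjuncts $c\ne m$ and $c\ne N$ are added to their loop guards. Our proofs use only the following normal form.

**Definition 3.2.** A transition is *cellwise* if it is given as
$$\exists p\,\forall j\ \beta(\mathbf c,\mathbf c',p,j,\mathbf a(j),\mathbf a'(j)),$$
where $p$ is a tuple and $\beta$ is arithmetical. We require that, for all $\mathbf c,\mathbf c',p$ and all but finitely many $j$, the formula $\beta(\mathbf c,\mathbf c',p,j,v,v')$ is equivalent to $v=v'$.

A set of states is *cellwise* if it is given as $\exists p\,\forall j\,\beta(\mathbf c,p,j,\mathbf a(j))$ with $\beta$ arithmetical. Here we require that, for all $\mathbf c,p$ and all but finitely many $j$, the formula $\beta(\mathbf c,p,j,v)$ holds for every $v$. We call $p$ *proper* for $\mathbf c$ if $\forall j\,\exists v\,\beta(\mathbf c,p,j,v)$.

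**Proposition 3.1.** *The following hold effectively.*

1. *Finite-write assignments are cellwise, and so are $\tau^*$ and $\tau^+$ for a simple loop $\tau$.*
2. *Cellwise transitions are closed under composition. If $\tau$ and $X$ are cellwise, so is the image $\mathit{Post}(\tau,X)$.*
3. *If $X$ is cellwise, its emptiness is decidable, and $\mathrm{cl}_k(X)$ is a universal sentence of width $k$.*

*Proof.* (1) Working from the innermost reads outwards, replace each read $a_i(t)$ not involving $j$ by a new parameter $w$, and add the conjunct $j=t\to a_i(j)=w$. Put the conditions that do not involve $j$ under the premise $j=0$. Writes become case distinctions on $j$.

(2) The intermediate integer variables become parameters. The intermediate arrays are eliminated by the equivalence of $\exists\mathbf b\,\forall j\,\gamma(j,\mathbf b(j))$ and $\forall j\,\exists v\,\gamma(j,v)$. The finiteness requirements are preserved.

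(3) The set $X$ is nonempty iff some $p$ is proper for some $\mathbf c$, which is a Presburger sentence. The set $\mathrm{cl}_k(X)$ is defined by
$$\forall j_1\dots j_k\ \exists p\,\Big(p\text{ is proper for }\mathbf c\ \wedge\ \bigwedge_i\beta(\mathbf c,p,j_i,\mathbf a(j_i))\Big).$$
The part starting with $\exists p$ is arithmetical in $\mathbf c$, the $j_i$ and the $\mathbf a(j_i)$. ∎

## 4 Backward search and universal proofs

The procedure Backward Search′ of [1] builds a tree of preimages of the error location, along both the program's transitions and the accelerations of its loops. Each label $\exists\underline i\,\forall\underline j\,\phi$ is weakened to a $\Sigma^0_1$-sentence by instantiating $\underline j$ over a finite set $\mathcal S$ of terms in $\underline i$ and the program variables. If a branch containing an accelerated arc reaches $l_I$, the subtree below that arc is removed. The answer `safe` is returned when all leaves are covered.

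**Proposition 4.1.** *Program (b) of Figure 1 has a universal inductive invariant proving its safety. Backward Search′ does not terminate on it, whichever finite sets $\mathcal S$ are chosen.*

*Proof.* At the first two loops, the reachable states themselves form a universal set. At the search loop, take
$$c<N\ \wedge\ a(c)\le1\ \wedge\ a(N-1)\ne0\ \wedge\ \forall j\,\big(j+1<N\wedge a(j)=0\to a(j+1)\le1\big).$$
This holds on entry. If the guard holds too, then $a(c)=0$, so $c+1<N$ and $a(c+1)\le1$. Hence the sentence is preserved.

Suppose the search terminates, necessarily with `safe`. Its finitely many labels then cover all states leading to the error, and contain no reachable state. Labels at the search loop that are obtained without acceleration bound $N-c$. So some label $K$ at that loop has an accelerated arc on its branch.

Put $c=0$ and $m=N$, with $N$ large, and choose the iteration counts quantified in $K$ so that its branch makes $N$ iterations in total. Then $K$ holds as soon as $a(t)\neq1$ for every $t$ in a finite list of terms. Testing this takes at most $q$ successive reads, with $q$ independent of $N$.

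Consider the $N$ reachable arrays $0^i\,1\,2^{N-i-1}\,0\,0\cdots$ with $i<N$. Until a 1 is read, every answer is 0 or 2, so fewer than $2^q$ different cells can be queried in that phase. If $N\ge2^q$, some $i<N$ is not among them. The corresponding reachable state satisfies $K$, a contradiction. ∎

Thus the failure of all sets $\mathcal S$ does not show that abstraction must fail. The next definition allows every possible abstraction.

**Definition 4.1.** A *universal refutation* of a trace $\tau_1,\dots,\tau_r$ is a sequence of universal sentences $I_0=\top,I_1,\dots,I_r=\bot$ such that $\mathit{Post}(\tau_h,I_{h-1})\subseteq I_h$ for all $h$.

The sentences $\neg I_h$ are exactly the ways of labelling the branch by $\Sigma^0_1$ over-approximations of successive preimages without reaching an initial state.

**Theorem 4.1.** *It is decidable whether a trace of cellwise transitions has a universal refutation. If it has one, then one can be computed.*

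The proof occupies Sections 5 and 6. Together with Proposition 3.1, the theorem sorts such error traces effectively into three kinds: executable, removable by a better abstraction, and spurious under every $\Sigma^0_1$ abstraction. An inductive invariant is preserved by accelerations. So a trace of the third kind shows that no universal inductive invariant proves the program safe, whether or not the program is flat.

For flat programs we obtain a complete answer. As is usual in deductive verification, a loop invariant may refer to the values $\mathbf v^0$ that the variables $\mathbf v=(\mathbf c,\mathbf a)$ had on entry to that loop.

**Definition 4.2.** A *universal proof* of a simple flat program assigns a universal sentence $I_l(\mathbf v)$ to each location, and a universal sentence $J_l(\mathbf v^0,\mathbf v)$ to each location carrying a loop $\tau_l$. At the other locations put $J_l:=I_l(\mathbf v)$. We require $I_{l_I}=\top$, $I_{l_E}=\bot$, and the validity of

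- $I_l(\mathbf v)\to J_l(\mathbf v,\mathbf v)$;
- $J_l(\mathbf v^0,\mathbf v)\wedge\tau_l(\mathbf v,\mathbf v')\to J_l(\mathbf v^0,\mathbf v')$;
- $J_l(\mathbf v^0,\mathbf v)\wedge\tau(\mathbf v,\mathbf v')\to I_{l'}(\mathbf v')$, for each transition $\tau$ from $l$ to $l'\neq l$.

**Theorem 4.2.** *It is decidable whether a simple flat program has a universal proof. If it has one, then one can be computed.*

*Proof.* Delete each loop $\tau_l$, and replace every transition $\tau$ leaving $l$ by $\tau_l^*\circ\tau$. The result is an acyclic program with cellwise transitions. The $I_l$ of a universal proof form an inductive invariant of this program. Conversely, a universal inductive invariant of it with $I_{l_I}=\top$ and $I_{l_E}=\bot$ extends to a universal proof by
$$J_l:=I_l(\mathbf v^0)\wedge\tau_l^*(\mathbf v^0,\mathbf v),$$
which is universal by (1).

Such an invariant refutes each of the finitely many paths from $l_I$ to $l_E$. Conversely, suppose each of these paths $\pi$ has a universal refutation $(I_h^\pi)_h$. Put
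$$I_l:=\bigvee_{\pi:\,l_I\to l}\ \ \bigwedge_{\pi':\,l\to l_E}I^{\pi\pi'}_{|\pi|}.$$
This sentence is universal, true at $l_I$ and false at $l_E$. An edge $\sigma$ leaving $l$ maps the disjunct for $\pi$ into the disjunct for $\pi\sigma$. So it suffices to apply Theorem 4.1 to each path. ∎

Entry values are unnecessary for the usual loops that initialize, copy, compare or search.

**Corollary 4.1.** *Consider simple flat programs in which every loop*

- *is entered only through transitions setting its counter to a fixed arithmetical term $g(\mathbf d)$, and*
- *changes only arrays that no earlier transition reads or writes.*

*For these programs it is decidable whether safety has a universal inductive invariant in the ordinary sense.*

*Proof.* Such an invariant is a universal proof. Conversely, take a universal proof, and discard the locations with no path from $l_I$.

In each $I_l$, quantify universally over the arrays untouched before arrival at $l$. The result is universal: replace the reads of these arrays by universally quantified variables, under the premise that equal indices give equal values. The new sentences still form an invariant of the acyclic program. Indeed, an array untouched before the target of an edge is untouched by that edge and before its source. At each loop, also conjoin $c=g(\mathbf d)$ to $I_l$.

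Now $I_l$ does not mention the arrays changed by $\tau_l$, and $\tau_l$ preserves $\mathbf a(\mathbf d)$. Hence $\mathit{Post}(\tau_l^*,I_l)$ is the conjunction of $I_l(g(\mathbf d),\mathbf d,\mathbf a)$, of $g(\mathbf d)\le c$, and of
$$\forall j\,\Big(g(\mathbf d)\le j<c\to\exists v\,\big(\phi(j,\mathbf d,v,\mathbf a(\mathbf d))\wedge\mathbf a(j)=\mathbf t(j,\mathbf d,v,\mathbf a(\mathbf d))\big)\Big).$$
Eliminating the arithmetical quantifier $\exists v$ gives an ordinary universal invariant at $l$. ∎

## 5 Elections

Throughout this section and the next, $e:=s+1$.

**Definition 5.1.** The states $(\mathbf c,\mathbf b_1),\dots,(\mathbf c,\mathbf b_n)$ *elect* $(\mathbf c,\mathbf a)$ if, for every $j$, we have $\mathbf b_i(j)=\mathbf a(j)$ for all but at most $e$ indices $i$. We write $V_n(X)$ for the set of states elected by $n$ members of $X$, repetitions allowed.

An *$n$-run* of $\tau_1,\dots,\tau_r$ is a complete $n$-ary tree of height $r-1$. Each node of depth $r-h$ carries an input state and an output state related by $\tau_h$. The input of each inner node is elected by the outputs of its children.

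**Example 5.1.** In program (a), take $N=n$. The $n$ arrays that are zero except for a single 1 below $N$ all reach the search loop. They elect the zero array, on which the assertion fails. So the trace through the accelerated search loop has an $n$-run for every $n$. In program (b), the arrays $0^i\,1\,2^{N-i-1}$ cannot elect an array without a 1 when $n$ is large. Such an array would have a 0 followed by a 2, and each voter disagrees with one of these two cells.

If $X$ is cellwise, then so is $V_n(X)$, effectively. Take parameters $p_1,\dots,p_n$. At cell $j$, require $\exists v\,\beta(\mathbf c,p_i,j,v)$ for all $i$, and $\beta(\mathbf c,p_i,j,\mathbf a(j))$ for all but at most $e$ of them.

**Lemma 5.1.**

1. *If $n>ke$, then $V_n(X)\subseteq\mathrm{cl}_k(X)$ for every set $X$.*
2. *Given a cellwise $X$ and $n$, one can compute $k$ with $\mathrm{cl}_k(X)\subseteq V_n(X)$.*

*Proof.* (1) At most $ke$ voters disagree with the elected state somewhere on $k$ given cells.

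(2) We follow the method of [15]. Write the formula $\beta$ defining $X$ as a Boolean combination of $B$ linear inequalities and of congruences modulo $\mu$. For a state $(\mathbf c,\mathbf a)$ and a parameter $p$ proper for $\mathbf c$, put
$$F_p:=\{j:\neg\beta(\mathbf c,p,j,\mathbf a(j))\}.$$
This set is finite by Definition 3.2.

Given $p_1,\dots,p_M$, call $\{i:j\in F_{p_i}\}$ the *pattern* of $j$. It is determined by the residues of the point $(j,\mathbf a(j))\in\mathbb N^e$ and by its position relative to $BM$ half-spaces of $\mathbb R^e$. So the number of patterns is at most
$$\mu^e(BM+1)^e\le AM^e,\qquad A:=(\mu(B+1))^e.\tag{2}$$
The same count in the space of parameters gives a computable bound $D$ on the VC-dimension of the family $\{F_p\}$. Neither bound depends on the state. Choose $M$ with
$$2AM^e\binom n{e+1}<\binom M{e+1},$$
and put $\varepsilon:=1/(2M)$ and $k:=k(D,\varepsilon)$.

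Let $(\mathbf c,\mathbf a)\in\mathrm{cl}_k(X)$. If some $F_p$ is empty, the state lies in $X$ and elects itself, so assume that none is. No set of at most $k$ indices meets all the $F_p$. The same is already true of some finite subfamily $\{F_p:p\in P\}$. This follows from compactness of $2^{\mathbb N}$, because having at most $k$ elements and meeting a given finite set are closed conditions.

By the $\varepsilon$-net theorem, no distribution on $\bigcup_{p\in P}F_p$ gives every member of this subfamily measure greater than $\varepsilon$. By the minimax theorem, there is therefore a distribution on $P$ under which $\Pr[j\in F_p]\le\varepsilon$ for every $j$.

Let $\alpha$ be the probability that $e+1$ independently drawn sets $F_p$ have a common element. Draw $p_1,\dots,p_M$ independently, and fix $T\subseteq\{1,\dots,M\}$ of size $e+1$. With probability $\alpha$, the sets $F_{p_i}$ with $i\in T$ intersect. Conditionally on those draws, their least common element lies in no other $F_{p_i}$ with probability at least $1-M\varepsilon=1/2$. In that case $T$ is a pattern. Taking expectations in (2) gives
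$$\frac\alpha2\binom M{e+1}\le AM^e,\qquad\text{hence}\qquad\alpha\binom n{e+1}<1.$$

So there are proper $p_1,\dots,p_n$ such that each $j$ lies in $F_{p_i}$ for at most $e$ indices $i$. Obtain $\mathbf b_i$ from $\mathbf a$ by changing the cells in $F_{p_i}$ to values satisfying $\beta$ for $p_i$. The states $(\mathbf c,\mathbf b_i)$ belong to $X$ and elect $(\mathbf c,\mathbf a)$. ∎

The exponent in (2) is independent of $X$. This is why the same tolerance $e$ serves at every step of a trace, although the sets involved grow more complex with $n$.

**Theorem 5.1.** *A trace of cellwise transitions has a universal refutation iff it has no $n$-run for some $n$. For each $n$, the existence of an $n$-run is decidable. From an $n$ without one, a universal refutation can be computed.*

*Proof.* Put
$$Z_1:=\mathit{Post}(\tau_1,\top),\qquad Z_{h+1}:=\mathit{Post}(\tau_{h+1},V_n(Z_h)).$$
These sets are effectively cellwise, and an $n$-run exists iff $Z_r\ne\emptyset$. This is decidable by Proposition 3.1.

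Let $(I_h)$ be a universal refutation. By Lemma 2.1, choose $k$ with $\mathrm{cl}_k(I_h)=I_h$ for all $h$, and let $n>ke$. Then $V_n(I_h)\subseteq I_h$. By induction $Z_h\subseteq I_h$, so $Z_r=\emptyset$.

Conversely, let $Z_r=\emptyset$. For $0<h<r$, compute $k_h$ with $\mathrm{cl}_{k_h}(Z_h)\subseteq V_n(Z_h)$, and put $I_h:=\mathrm{cl}_{k_h}(Z_h)$. These sentences are universal by Proposition 3.1. With $I_0=\top$ and $I_r=\bot$, we have $\mathit{Post}(\tau_h,I_{h-1})\subseteq Z_h\subseteq I_h$ for all $h$. ∎

## 6 Deciding the existence of all $n$-runs

Trying $n=1,2,\dots$ finds a refutation whenever one exists. It remains to recognize when this search would never stop.

Fix a height $H$. Let $T_n$ be the tree of sequences over $\{1,\dots,n\}$ of length at most $H$. A *copy* of $T_n$ in a larger tree is obtained by keeping the root, and $n$ children of every inner node that is kept. A *labelling* attaches a tuple of numbers, of fixed length, to each node.

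A *tree sentence* is a first order sentence with two sorts. Nodes carry the prefix order and the lexicographic order. Natural numbers carry Presburger arithmetic. The components of the labels are functions from nodes to numbers. The sentence is *hereditary* if its truth is preserved when a labelling is restricted to a copy.

**Theorem 6.1.** *Given $H$ and a hereditary tree sentence $\Phi$, it is decidable whether every $T_n$ has a labelling satisfying $\Phi$.*

*Proof (outline; Appendix A gives the complete argument).* We eliminate the number quantifiers and apply Ramsey's theorem for trees. This leaves finitely many systems of linear inequalities, each inequality being imposed on all tuples of nodes of one shape. Their integer solvability reduces to the solvability of sign conditions over $\mathbb Q$. Solutions of sign conditions can be assembled from pieces that are constant, rapidly growing or rapidly decaying along the children of the root. This permits a recursion on $H$. ∎

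*Proof of Theorem 4.1.* Let $\tau_h$ be given by $\beta_h$, and put $H=r-1$. Label each node $\eta$ by a tuple $x_\eta=(\mathbf c_\eta,\mathbf c'_\eta,p_\eta)$, padding the parameters to a common length. For $\eta$ of depth $r-h$, define from the leaves upwards
$$O_\eta(j,v'):\equiv\exists v\,\big(\beta_h(x_\eta,j,v,v')\ \wedge\ O_\zeta(j,v)\text{ for all but at most }e\text{ children }\zeta\text{ of }\eta\big).$$
Let $\Phi$ state that $\mathbf c'_\zeta=\mathbf c_\eta$ whenever $\zeta$ is a child of $\eta$, and that $\forall\eta\,\forall j\,\exists v'\,O_\eta(j,v')$. This is a tree sentence independent of $n$.

A labelling satisfies $\Phi$ iff it comes from an $n$-run. In one direction, induction from the leaves shows that cell $j$ of the output at $\eta$ satisfies $O_\eta(j,\cdot)$.

In the other direction, fix $j$ and choose values from the root downwards, starting from any value satisfying $O$ at the root. An output value satisfying $O_\eta(j,\cdot)$ provides an input value $v$. Give $v$ as output value to the children $\zeta$ with $O_\zeta(j,v)$. Give each remaining child any value satisfying $O_\zeta(j,\cdot)$. Doing this for all $j$ produces an $n$-run.

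Deleting voters preserves an election, so $\Phi$ is hereditary. Theorem 6.1 therefore decides whether $n$-runs exist for all $n$. If they do, there is no universal refutation by Theorem 5.1. Otherwise we search for an $n$ without an $n$-run and compute a refutation from it. ∎

## 7 Limits of the result

We encode configurations of a two-counter machine by nonzero triples, so that the successor relation is arithmetical. We may assume that halting computations contain at least three configurations.

**Proposition 7.1.** *There is a computable family of cellwise traces $\tau_1,\tau_2$, each with a universal refutation of width 3, for which the existence of a refutation of width 2 is undecidable. It is also undecidable whether a given sequence of universal sentences refutes a given cellwise trace.*

*Proof.* The transition $\tau_1$ assumes $N\ge3$ and zeroes the cells below $N$. It then writes configurations $x,y$ into two nondeterministically chosen cells $i<i'<N$, subject to three conditions:

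- $x$ is initial if $i=0$;
- $y$ is halting if $i'=N-1$;
- $y$ is the successor of $x$ if $i'=i+1$.

The transition $\tau_2$ checks that no cell below $N$ is zero. Both are compositions of accelerated simple loops and finite-write assignments.

Let $X=\mathit{Post}(\tau_1,\top)$. By Lemma 2.1 and Proposition 3.1, its strongest consequence of width $k$ is $\mathrm{cl}_k(X)$. In $\mathrm{cl}_3(X)$, any three distinct cells below $N$ include a zero, so $\tau_2$ is disabled.

An array with no zero below $N$ occurs in $\mathrm{cl}_2(X)$ iff every pair of cells below $N$ meets the three conditions, that is, iff it lists a halting computation. So $\top,\mathrm{cl}_2(X),\bot$ is a refutation iff the machine does not halt. ∎

The *local* ground assignments of [1] may scan different arrays at different indices. The familiar undecidability caused by shifted indices [5] then applies.

**Proposition 7.2.** *The existence of a universal proof becomes undecidable if Definition 3.1 allows arbitrary local ground assignments as loops.*

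*Proof.* Use two triples of arrays $\mathbf a,\mathbf b$, and two read-only loops over the indices $j$ with $j+1<N$. The first checks that $\mathbf b(j)=\mathbf a(j+1)$. The second checks that $\mathbf b(j)$ is the successor of $\mathbf a(j)$. Both are local. The error is reached if all checks succeed, $N\geq 1$, $\mathbf a(0)$ is initial and $\mathbf a(N-1)$ is halting.

The reachable states at each location form a universal set. So a universal proof exists iff the program is safe, that is, iff the machine does not halt. ∎

## 8 Conclusion and Future Work

For accelerated simple loops and finite writes, the unavoidable loss of precision in $\Sigma^0_1$ abstraction is described exactly by elections. One can decide whether this loss makes a trace spurious, and compute adequate abstractions when it does not. Instantiating the accelerated guards does not always find them.

Two questions remain open. We have not decided the existence of ordinary universal invariants, without entry values, beyond the class of Corollary 4.1. A loop that overwrites used data can forget information at every iteration, so our trees would have unbounded height. We also give no complexity bound and no implementation. Computing $V_n$ for small $n$ may be a useful starting point for a refinement procedure.

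## References

1. F. Alberti, S. Ghilardi, N. Sharygina. Abstraction and acceleration in SMT-based model-checking for array programs. arXiv:1304.4499, 2013.
2. F. Alberti, S. Ghilardi, N. Sharygina. Decision procedures for flat array properties. TACAS 2014.
3. M. Benedikt, L. Libkin. Relational queries over interpreted structures. J. ACM 47, 2000.
4. P. Bergsträßer, M. Ganardi, A. W. Lin, G. Zetzsche. Ramsey quantifiers in linear arithmetics. POPL 2024.
5. A. R. Bradley, Z. Manna, H. B. Sipma. What's decidable about arrays? VMCAI 2006.
6. B. Bukh, J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. Duke Math. J. 163, 2014.
7. D. C. Cooper. Theorem proving in arithmetic without multiplication. Machine Intelligence 7, 1972.
8. W. L. Fouché. Symmetries and Ramsey properties of trees. Discrete Math. 197/198, 1999.
9. F. Frohn, J. Giesl. Accelerating loops with arrays. arXiv:2605.19499, 2026.
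10. D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom. 2, 1987.
11. P. Hofman, S. Lasota. Linear equations with ordered data. CONCUR 2018.
12. M. Horbach, M. Voigt, C. Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212, 2017.
13. J. C. Jung, F. Wolter. Living without Beth and Craig: definitions and interpolants in the guarded and two-variable fragments. LICS 2021.
14. A. Karbyshev, N. Bjørner, S. Itzhaky, N. Rinetzky, S. Shoham. Property-directed inference of universal invariants or proving their absence. J. ACM 64, 2017.
15. J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. Discrete Comput. Geom. 31, 2004.
16. K. L. McMillan. Quantified invariant generation using an interpolating saturation prover. TACAS 2008.
17. D. Monniaux, L. Gonnord. Cell morphing: from array programs to array-free Horn clauses. SAS 2016.
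18. O. Padon, N. Immerman, S. Shoham, A. Karbyshev, M. Sagiv. Decidability of inferring inductive invariants. POPL 2016.

## A Proof of Theorem 6.1

Two tuples of nodes have the same *shape* if matching their entries extends to an isomorphism between the ordered trees formed by the entries and their ancestors. For fixed height and length there are finitely many shapes, and each is first order definable.

We use Ramsey's theorem for trees of fixed height [8]. For every $n$, tuple length and finite number of colours, there is $N$ such that every colouring of the tuples of $T_N$ depends only on the shape on some copy of $T_n$.

### A.1 Reduction to linear systems

*Eliminating number quantifiers.* This step is a collapse in the style of [3], proved by Cooper's method [7]. Consider $\exists z\,\psi$, where $\psi$ has only node quantifiers. Conjoin $0\le z$ and let $z$ range over $\mathbb Z$. After rescaling $z$ and using negations, every inequality containing $z$ has the form $t\le z$. Let $\mu$ be a common multiple of the moduli in $\psi$.

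If $z$ is the least witness, then $z-\mu$ is not a witness. So some atom $t\le z$, for some values of its node variables, is true at $z$ and false at $z-\mu$. Therefore
$$\exists z\,\psi\quad\leftrightarrow\quad\bigvee_t\ \bigvee_{0\le i<\mu}\exists\bar\eta\ \psi\big(t(\bar\eta)+i\big),$$
where $\bar\eta$ are fresh copies of the node variables of $t$.

Repeating this, we may assume that $\Phi$ has only node quantifiers. We may also assume that its arithmetical atoms are linear inequalities on labels, together with all atoms fixing the residue vector of one label modulo a common modulus $\mu$.

*Profiles.* A *profile* assigns a truth value to each pair consisting of an arithmetical atom and a shape for its node variables. A labelling *realizes* the profile if all atoms take the assigned values on all tuples.

On such labellings, $\Phi$ is equivalent to a sentence about the unlabelled tree $T_n$, and hence to a sentence about the linear order $\{1,\dots,n\}$. A sentence of quantifier rank $q$ has the same truth value on all finite linear orders of size at least $2^q$. Call the profile *good* if this eventual value is true. Goodness is decidable.

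We claim that every $T_n$ has a labelling satisfying $\Phi$ iff some good profile is realized on every $T_n$. Suppose the former. By Ramsey's theorem and heredity, every $T_n$ has a labelling that satisfies $\Phi$ and realizes a profile. Some profile occurs for infinitely many $n$. It is good, and by restriction it is realized on all $T_n$. Conversely, such a profile gives labellings satisfying $\Phi$ for large $n$, and heredity gives them for all $n$.

A realizable profile prescribes exactly one residue vector at each depth. Substituting $\mu x'$ plus that vector for each label removes the congruences. What remains, including nonnegativity, is a *tree system*: finitely many constraints $\ell\ge b$, where $\ell$ is an integer linear form in the labels of a tuple of nodes, each imposed on all tuples of a given shape. A *sign system* is defined in the same way, with constraints $\ell=0$ or $\ell>0$.

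We call a tree system *solvable* if it has an integer solution on every $T_n$. We call a sign system *solvable* if it has a rational solution on every $T_n$. It remains to decide solvability of tree systems.

We use two standard facts.

- By Ramsey's theorem and compactness, a solvable system has an *indiscernible* solution in an elementary extension of $(\mathbb Z,+,<,0,1)$, respectively $(\mathbb Q,+,<,0)$, on the tree whose children are indexed by $\mathbb Z$. This means that the labels of tuples of the same shape satisfy the same formulae.
- A finite set of sign conditions that is satisfiable in an ordered abelian group is satisfiable in $\mathbb Q$.

### A.2 From integers to signs

**Lemma A.1.** *A tree system is solvable iff there is a subset $E$ of its constraints such that*

1. *the sign system requiring $\ell=0$ for the constraints in $E$, and $\ell>0$ for the others, is solvable;*
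2. *some integer labelling that depends only on depth satisfies the constraints in $E$.*

*Proof.* Assume (1) and (2), and fix $n$. Clear the denominators in a solution of (1) on $T_n$, and add a large multiple of it to the labelling of (2). The result solves the tree system on $T_n$.

Conversely, take an indiscernible solution in an extension $\mathbb Z^*$ of $\mathbb Z$. For each constraint $\ell\ge b$, the values of $\ell$ are either all equal to one standard integer $b_\ell\ge b$, or all positive infinite. Let $E$ consist of the constraints of the first kind. Passing to the ordered group $\mathbb Z^*/\mathbb Z$ proves (1).

For (2), consider the equations $\ell=b_\ell$ for the constraints in $E$, with one tuple of unknowns per depth. By indiscernibility, the residue of a label modulo any integer depends only on its depth. So this finite system of linear equations is solvable modulo every positive integer. By Smith normal form, it is solvable in $\mathbb Z$. ∎

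Condition (2) is a Presburger sentence. The next lemma therefore completes the proof of Theorem 6.1.

### A.3 Sign systems

**Lemma A.2.** *Solvability of sign systems is decidable.*

*Proof.* We use induction on the height $H$, and then on the number of constraints. For $H=0$ the problem is linear programming. A system without strict constraints is solved by zero. So let $H>0$, and assume that some constraint is strict.

Group the nodes of each constraint according to the subtree of the root that contains them. The constraint then reads
$$\rho+\lambda_1[i_1]+\dots+\lambda_g[i_g]\ \bowtie\ 0,\qquad{\bowtie}\in\{=,>\}.\tag{3}$$
Here $\rho$ is a form in the root label. Each *part* $\lambda$ is a linear form together with a shape in the tree of height $H-1$. The expression $\lambda[i]$ denotes its value on some tuple of that shape in the $i$-th subtree. Condition (3) is imposed for all $i_1<\dots<i_g$ and all choices of these tuples.

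Call a nonempty set $R$ of strict constraints *removable* if one of the following holds.

- **(a)** For every $n$ there are a root label, rationals $z_\lambda$, and a labelling of the $n$-ary tree of height $H-1$ on which all values of each part $\lambda$ equal $z_\lambda$. Moreover, $\rho+z_{\lambda_1}+\dots+z_{\lambda_g}$ is positive for the constraints in $R$ and zero for the others.
- **(b)** There are signs $\mathrm{sg}(\lambda)\in\{-,0,+\}$ such that the system "every value of $\lambda$ has sign $\mathrm{sg}(\lambda)$", of height $H-1$, is solvable. Moreover, $R$ is the set of constraints having a part of nonzero sign, and in each of them the last such part is positive.
- **(c)** The same as (b), with "first" in place of "last".

Each case amounts to finitely many sign systems of height $H-1$. In (a), the old root label and the $z_\lambda$ are added to the label of the new root. So removability is decidable by induction, and it suffices to prove the following claim.

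*Claim. The system is solvable iff there is a removable $R$ such that the system without $R$ is solvable.*

*Sufficiency.* Fix $n$. A removable $R$ yields a labelling $y$ of $T_n$ on which the left side of (3) is positive for constraints in $R$ and zero for all others. In case (a), put the same labelling in every subtree. In case (b), label the root by zero and put $K^i$ times a solution of the smaller system in subtree $i$, with $K$ large. In case (c), use $K^{-i}$. Adding a large multiple of $y$ to a solution of the system without $R$ solves the whole system.

*Necessity.* Subsystems of a solvable system are solvable, so we only need to find a removable set. Take an indiscernible solution in an ordered group. Let $W$ be the convex subgroup generated by all differences of two values of the same part. Modulo $W$, each part has a single value, and so does the left side of each constraint. If some left side is nonzero modulo $W$, the quotient witnesses (a).

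Assume now that all left sides lie in $W$. Then $W\ne0$, because some constraint is strict.

For each part $\lambda$, fix one tuple of its shape, and let $\lambda(i)$ be the value on that tuple in subtree $i$. By indiscernibility, $\lambda(i)$ is constant or strictly monotone in $i$, and every value $\lambda[i]$ lies weakly between $\lambda(i-1)$ and $\lambda(i+1)$. Put
$$u_i:=\sum_\lambda\pm\lambda(i),$$
with signs making each summand nondecreasing. The differences of the $u_i$ generate $W$ as a convex subgroup. Hence $(u_i)$ is a strictly increasing indiscernible sequence.

We may assume $u_2-u_1\ge u_1-u_0$. Otherwise, reverse the order of the root's children and negate $u$, which exchanges (b) and (c). By indiscernibility,
$$u_{i''}-u_{i'}\ge u_{i'}-u_i\qquad\text{whenever }i<i'<i''.\tag{4}$$

Let $W_t$ be the convex subgroup generated by $u_t-u_{t-1}$. By (4), it contains $u_t-u_i$ for all $i<t$. So the $W_t$ increase with $t$, and their union is $W$.

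Also by (4), $u_i-u_1\ge2^{i-2}(u_2-u_1)$ for every $i\ge3$. By indiscernibility, each of these inequalities remains true with $u_3$ in place of $u_i$. Hence
$$u_3-u_0\notin W_2.\tag{5}$$

Define $\mathrm{sg}(\lambda)$ to be the sign of $\lambda[i]-\lambda[0]$ modulo $W_t$, where $2\le t<i$. This sign is determined by comparing the difference with integer multiples of $u_t-u_{t-1}$. The nodes involved lie in the four distinct subtrees $0,t-1,t,i$, and always form a tuple of the same shape. So $\mathrm{sg}(\lambda)$ depends neither on $t$ and $i$ nor on the tuples chosen.

These signs are realized in height $H-1$: subtract the labelling of subtree 0 from that of subtree 3, node by node, and reduce modulo $W_2$. By (5), at least one sign is nonzero.

Finally, take a constraint (3) having a part of nonzero sign, and let $\lambda_f$ be its last such part. The element
$$C:=\rho+\lambda_1(0)+\dots+\lambda_g(0)$$
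is congruent modulo $W$ to the left side of the constraint. So $C\in W_t$ for some $t\ge2$. On the fixed tuples in subtrees $t+1,\dots,t+g$, the left side equals
$$C+\sum_{h=1}^g\big(\lambda_h(t+h)-\lambda_h(0)\big).$$
Reduce this expression modulo $W_{t+f-1}$.

- The element $C$ vanishes, since it lies in $W_t$.
- A term with $h<f$ vanishes, since its absolute value is at most $u_{t+h}-u_0\in W_{t+h}$.
- A term with $h>f$ vanishes, since $\mathrm{sg}(\lambda_h)=0$ puts it in $W_t$.
- The term with $h=f$ has sign $\mathrm{sg}(\lambda_f)$.

Thus the left side has the nonzero sign $\mathrm{sg}(\lambda_f)$. Since the constraint holds, it is strict and $\mathrm{sg}(\lambda_f)=+$. This establishes (b), and with it the claim and the lemma. ∎
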